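# Gating-Slope Thresholds for Subgroup Selection by Penalized Global Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup analysis with a mixture of experts requires an estimate of the number of subgroups. A recent proposal fits $G$ softmax-gated experts and penalizes their global weights. These weights are the membership probabilities at one covariate value, so a steep gate can conceal a subgroup from the penalty. We determine how steep the gates may be.

We study global maximization with fixed $G>G_0\ge2$, where $G_0$ is the true number. The expert class is compact and identifiable, the penalty level is near $n^{-1/2}$, and the $q$ gating covariates have a density bounded above and below on a convex body around the origin. For regular parametric experts satisfying a likelihood-ratio moment condition, we give a necessary and sufficient slope bound, of order $\log n$, for selection consistency. For parametric or semiparametric experts, the weights remain consistent without any slope bound if and only if $G\le2G_0$. Otherwise there is a second threshold, at $n^{1/(2j)+o(1)}$ with $j=\min\{q,\lfloor(G-1)/G_0\rfloor-1\}$. Beyond a constant multiple of it, the weight concentrates on one component whose prevalence tends to zero. For sufficiently large $G$, under mild further conditions, we find the critical constant. Penalizing average membership probabilities, with a small enough penalty offset, restores selection consistency with unrestricted slopes.

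## 1 Introduction

A subgroup model used in precision medicine must say how many subgroups exist and how likely a new patient is to belong to each. Zhang, Li and Jiang (2026), henceforth ZLJ, address both tasks with one penalized likelihood. They make the membership probability of subgroup $g$ proportional to $\omega_g\exp(\eta_g^{\mathrm T}z)$, penalize the global weights $\omega_g$, and leave the slopes $\eta_g$ unpenalized. Their theory allows arbitrary slopes, while their simulations bound each coordinate by five.

A weight of exactly zero removes a subgroup for all patients. A small positive weight only makes the subgroup unlikely near $z=0$. This raises a question: **how large may the slopes be before the penalty stops counting subgroups, and what does it estimate after that?**

Earlier work follows two lines. For constant mixing weights, the order can be selected by information criteria (Keribin, 2000) or by fusing components (Chen and Khalili, 2008; Manole and Khalili, 2021). Huang, Peng and Zhang (2017) introduced the penalty that ZLJ adapt, and established a selection-consistent local maximizer. For softmax gates, Nguyen, Nguyen and Ho (2023) and Hai et al. (2025) study estimation and order selection on compact parameter sets. Mendes (2026) treats least-squares order selection for a specialized gate.

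Two other observations are close to our arguments. Hartigan (1985) showed that an unbounded parameter can make a mixture likelihood ratio diverge. Zhang and Zhang (2026) observed that duplicating all experts with a common slope shift leaves a softmax mixture unchanged. Our construction uses their identity. None of these works, to our knowledge, examines how a weight penalty interacts with growing slopes.

We obtain three kinds of results under the conditions of Section 3. First, for regular parametric experts, we characterize the slope bounds under which the global maximizer selects correctly. Second, we show that steeper gates can hide the *true* subgroups. Copies of the true model, all with negligible weights, surround a small region near the origin, and one spurious component occupies that region and receives almost all the weight. We prove that no other arrangement achieves this with fewer components or with slopes of smaller order. For large $G$ we also find the exact constant. Third, we give a modified penalty that needs no slope bound.

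Section 2 defines the estimators and Section 3 states the theorems. Section 4 applies them to the longitudinal model of ZLJ, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model and estimation

Let $(Y_i,Z_i)$, $i=1,\ldots,n$, be independent and identically distributed. Here $Z_i\in\mathbb R^q$ contains the gating covariates and $Y_i$ is the rest of the subject's record. An expert is a conditional density $f_\theta(y\mid z)$, $\theta\in\mathcal T$, with respect to a measure $\nu$. A *fit* $\Theta=(\omega_g,\eta_g,\theta_g)_{g\le G}$, with $\omega$ a probability vector, defines

$$
u_g(z)=\log\omega_g+\eta_g^{\mathrm T}z,\qquad
\pi_g(z)=\frac{e^{u_g(z)}}{\sum_he^{u_h(z)}},\qquad
p_\Theta(y\mid z)=\sum_g\pi_g(z)f_{\theta_g}(y\mid z).
$$

Thus $\omega_g=\pi_g(0)$. Component $g$ is *active* if $\omega_g>0$. As in ZLJ, the heaviest component is the reference, so that $\omega_1\ge\cdots\ge\omega_G$ and $\eta_1=0$.

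The true fit $\Theta_0=(\omega_g^0,\eta_g^0,\theta_g^0)$ has density $p_0$, gates $\pi^0_g$ and $G_0$ active components. We pad $\omega^0$ with zeros. The integers $G>G_0\ge2$ are fixed.

### 2.1 Penalized estimation

A fit is *admissible* if its experts lie in a sieve $\mathcal T_n\subset\mathcal T$ and $\|\eta_g\|_\infty\le B_n$ for all $g$. We allow any $B_n\in[B_0,\infty]$, where $B_0=1+\max_{g,h\le G_0}\|\eta_g^0-\eta_h^0\|_\infty$. With $\ell_n(\Theta)=\sum_i\log p_\Theta(Y_i\mid Z_i)$, the criterion of ZLJ is

$$
Q_n(\Theta)=\ell_n(\Theta)-n\lambda_n\sum_{g=1}^G\log(1+\omega_g/\epsilon_n).
$$

Maximization is always over admissible fits. The supremum need not be attained when $B_n=\infty$, so we call an admissible fit a *near-maximizer* if it comes within $\sqrt n$ of the supremum. We count subgroups before and after pruning small weights:

$$
\widehat G=\#\{g:\widehat\omega_g>0\},\qquad
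\widetilde G=\#\{g:\widehat\omega_g>\sqrt{\epsilon_n}\}.
$$

A criterion is *selection consistent* if, with probability tending to one, it has a maximizer and every maximizer has $\widehat G=G_0$.

### 2.2 Penalizing prevalence

We also consider

$$
\overline Q_n(\Theta)=\ell_n(\Theta)-n\lambda_n\sum_{g=1}^G\log(1+\overline\pi_g/\epsilon_n),
\qquad \overline\pi_g=\frac1n\sum_{i=1}^n\pi_g(Z_i).
$$

This agrees with $Q_n$ when all slopes vanish, and it does not depend on how the covariates are centered. Shazeer et al. (2017) used such sample totals of gates to balance experts. Here they are used to remove experts.

## 3 Asymptotic properties

Write $L_n=\log(1/\epsilon_n)$ and $\Lambda_n=\lambda_nL_n$. We use the following conditions.

**(A1)** $Z$ takes values in a convex body $\mathcal Z$ with $0$ in its interior. Its density $p_Z$ is bounded above and away from zero on $\mathcal Z$.

**(A2)** $(\mathcal T,d)$ is compact with diameter at most one, and its covering numbers satisfy $\int_0^1\sqrt{\log N(u,\mathcal T)}\,du<\infty$. The sets $\mathcal T_n$ are closed and $d(\theta_g^0,\mathcal T_n)=O(n^{-1/4})$. The density $f_\theta(y\mid z)$ is positive and continuous in $(\theta,z)$. For some function $H\ge1$ and some $s>0$,

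$$
|\log f_\theta(y\mid z)-\log f_{\theta'}(y\mid z)|\le H(y)\,d(\theta,\theta'),\qquad
\int e^{sH}\bar f\,d\nu<\infty,
$$

where $\bar f(y)=\sup_{\theta,z}f_\theta(y\mid z)$.

**(A3)** For each $z\in\mathcal Z$, if $p_0(\cdot\mid z)=\sum_{g\le G_0}w_gf_{\theta_g}(\cdot\mid z)$ for a probability vector $w$, possibly with zeros, then $w$ is a permutation of $(\pi_g^0(z))_{g\le G_0}$.

**(A4)** $\sqrt n\lambda_n\to0$, $\sqrt n\lambda_n\log n\to\infty$, $\epsilon_n=o\{1/(\sqrt n\log n)\}$ and $L_n=O(\log n)$.

**(A5)** $\mathcal T_n=\mathcal T$ is a subset of a Euclidean space, with $d$ proportional to Euclidean distance, and is a smooth manifold near each $\theta_g^0$. In local coordinates there, $\log f_\theta$ has two continuous derivatives bounded by $H$. The $G_0$-component model is identifiable at the truth, up to relabeling, and has nonsingular Fisher information there. For some $s'>0$,

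$$
\sup_z\mathbb E\big\{\sup_\theta(f_\theta/p_0)^{2+s'}\mid Z=z\big\}<\infty.
$$

Condition (A2) allows nonparametric experts, and (A3) is identifiability of the mixing weights. Condition (A4) consists of the tuning rates of ZLJ and a polynomial lower bound on $\epsilon_n$. It gives $L_n\asymp\log n$, $\Lambda_n=n^{-1/2+o(1)}$ and $\sqrt n\Lambda_n\to\infty$. Only Theorem 1 uses (A5).

For the first threshold, define

$$
R=\max_{z\in\mathcal Z}\|z\|_1,\qquad
M(B)=\big(\mathbb Ee^{2B\|Z\|_1}\big)^{1/2},\qquad
A_n=\frac{\sqrt n\,\lambda_n}{\epsilon_n}.
$$

**Theorem 1.** *Under (A1)–(A5), $Q_n$ is selection consistent if and only if $M(B_n)/A_n\to0$. If $M(B_n)/A_n\to\infty$, then with probability tending to one no maximizer has $\widehat G\le G_0$.*

To first order the threshold is $L_n/R$. For $Z$ uniform on $[-1,1]^q$, the exact condition is $qB_n-\frac q2\log B_n-\log A_n\to-\infty$.

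For the second threshold, define

$$
j=\min\Big\{q,\Big\lfloor\frac{G-1}{G_0}\Big\rfloor-1\Big\},\qquad
B_n^*=L_n\Lambda_n^{-1/j}\quad(j\ge1).
$$

Then $j=0$ exactly when $G\le2G_0$. Otherwise $B_n^*=n^{1/(2j)+o(1)}$.

**Theorem 2.** *Under (A1)–(A4), there are constants $0<c_1\le c_2<\infty$ such that the following hold for every sequence of near-maximizers of $Q_n$.*

*(i) If $G\le2G_0$, or if $G>2G_0$ and $B_n\le c_1B_n^*$, then $\widehat\omega\to\omega^0$ in probability and $\widehat\omega_{G_0+1}\le\epsilon_n^{1-o_p(1)}$. In particular, $\mathbb P(\widetilde G=G_0)\to1$.*

*(ii) If $G>2G_0$ and $B_n\ge c_2B_n^*$, then $\mathbb P(\widetilde G=1,\ \widehat G\ge2G_0+1)\to1$. Moreover, in probability,*

$$
\widehat\omega_1\to1\qquad\text{and}\qquad\int\widehat\pi_1(z)p_Z(z)\,dz\to0.
$$

Between the two thresholds, pruning corrects the count. In case (ii), pruning keeps only a component of vanishing prevalence. Each further block of $G_0$ candidates lowers the second threshold, from about $n^{1/2}$ to $n^{1/4}$, $n^{1/6}$ and so on, until it reaches $n^{1/(2q)}$.

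To describe the transition itself, let $\kappa_m$ be the least Kullback–Leibler divergence from $p_0(\cdot\mid0)$ to a mixture of $m$ experts $f_\theta(\cdot\mid0)$. It is positive for $m<G_0$ and zero for $m\ge G_0$. Put

$$
\Phi_b(m)=m+\frac{2^qp_Z(0)}{q!\,b^q}\,\kappa_m,\qquad
b_c=2\Big\{\frac{p_Z(0)}{q!}\min_{1\le m<G_0}\frac{\kappa_m}{G_0-m}\Big\}^{1/q}.
$$

**Theorem 3.** *Assume (A1)–(A4) and $G\ge(2^q+1)G_0-1$, so that $j=q$. Assume also that $p_Z$ is continuous at $0$ and $d(\theta,\mathcal T_n)\to0$ for every $\theta\in\mathcal T$. If $B_n/B_n^*\to b\in(0,\infty)$, then every sequence of near-maximizers of $Q_n$ satisfies*

$$
\mathbb P\big\{\widetilde G\in\operatorname*{arg\,min}_{m\ge1}\Phi_b(m)\big\}\to1.
$$

*If $b<b_c$, then $\widehat\omega\to\omega^0$ in probability. If $b>b_c$, then $\mathbb P(\widetilde G<G_0)\to1$.*

At the critical scale, the pruned count therefore solves a penalized approximation problem for the single covariate profile $z=0$. For $q=1$, $G_0=2$ and $G\ge5$, it drops from two to one at $B_n\lambda_n=2p_Z(0)\kappa_1$.

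The last theorem gives two safeguards that do not require parametric experts.

**Theorem 4.** *Assume (A1)–(A4), and fix $\gamma>1/2+1/s$.*

*(i) If $\epsilon_ne^{RB_n}\le n^{-\gamma}$, then $Q_n$ is selection consistent.*

*(ii) If $\epsilon_n\le n^{-\gamma}$ and $B_n=\infty$, then $\overline Q_n$ is selection consistent, and its maximizers satisfy $\widehat\omega\to\omega^0$ in probability.*

## 4 Application to the longitudinal model

In ZLJ, an expert is a Gaussian law for the response vector given the design. It is determined by coefficient functions, eigenfunctions, eigenvalues and an error variance. Suppose that:

- the covariance rank is fixed, and the covariates and the number of visits are bounded;
- the functions lie in a fixed, sufficiently large ball of bounded Lipschitz functions, the eigenvalues lie in a compact interval, and the error variances lie in a compact subset of $(0,\infty)$;
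- the design variables not contained in $Z$ have a positive bounded conditional density, continuous in $z$, with respect to a probability measure.

The design density cancels from likelihood ratios. In a rescaled supremum metric, $\log N(u,\mathcal T)=O(1/u)$, and $H$ can be a multiple of one plus the squared norm of the response. Hence (A2) holds whenever the spline approximation error is $O(n^{-1/4})$, as it is under the knot condition of ZLJ's Theorem 3. Condition (A3) holds if, at each $z$, the true Gaussian laws are distinct on a set of designs of positive probability. This is because finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968).

ZLJ's Theorems 1–3 assert selection consistency, a rate of convergence and asymptotic normality with unrestricted slopes. The last two assertions include the weights. Under the conditions above, (A1) and (A4), Theorem 2(ii) shows that **all three conclusions fail for global maximization whenever $G>2G_0$**. They may still hold for a suitably chosen local maximizer, which is the form of the result of Huang, Peng and Zhang (2017). Theorems 1 and 4 establish selection consistency for global maximizers once the slopes or the penalty are adjusted.

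With $q=G_0=2$, the smallest candidate bound at which the weights can collapse is $G=5$. The second threshold is then $n^{1/2+o(1)}$, and for $G=8$ or $10$ it is $n^{1/4+o(1)}$. These are the three candidate bounds in ZLJ's simulations. Those simulations use a fixed slope bound, Gaussian covariates and a local ascent algorithm, so our results do not contradict them.

## 5 Discussion

A penalty on global weights counts the components that are visible at the origin. Whether this is the number of subgroups depends on the slope bound and on the number of spare components. The fitted density is consistent in every regime, with Kullback–Leibler error $O_p(\Lambda_n)$, so a good overall fit does not validate the weights.

Some questions remain. We do not determine whether a particular EM algorithm reaches the collapsed fits. The exact first threshold is proved only for parametric experts. For $2G_0<G<(2^q+1)G_0-1$, we find the order of the second threshold but not its constant. Unbounded covariates and a growing $G$ are not covered.

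## Appendix: Proofs

We drop the index from $\lambda_n,\epsilon_n,L_n,\Lambda_n$ and $B_n$. The positive constants $c,C$ do not depend on $n$ or on the fit, and $|P|$ denotes volume. Let $K_z(\Theta)$ be the Kullback–Leibler divergence from $p_0(\cdot\mid z)$ to $p_\Theta(\cdot\mid z)$, and let $K=\int K_zp_Z(z)\,dz$. Since $\omega_1\ge1/G$ and $\eta_1=0$, admissible fits satisfy

$$
\pi_g(z)\le Ge^{u_g(z)}\le G\omega_ge^{B\|z\|_1}.\tag{1}
$$

We prove Theorem 2 first because Theorems 1 and 4 use it.

### A.1 Reduction to a deterministic criterion

We use two standard facts.

**(F1)** The functions $z\mapsto a\pi_g(z)$, as $a>0$ and all gating parameters vary, form a VC-subgraph class. Indeed, their subgraphs are a definable family in the real exponential field, which is o-minimal (Wilkie, 1996), and such families are VC (Laskowski, 1992). Consequently, for every probability measure $Q$ and $0<u<1$, a subclass with envelope $F$ is covered by $Cu^{-C}$ balls in $L^2(Q)$ of radius $u\|F\|_{L^2(Q)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

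**(F2)** Suppose a pointwise measurable class with envelope $F$ is covered by $N(u)$ such balls for every finitely supported $Q$. Then (ibid., Theorem 2.14.1)

$$
\mathbb E\sup_\phi\Big|\sum_i\{\phi(Y_i,Z_i)-\mathbb E\phi\}\Big|
\le C\sqrt{n\,\mathbb EF^2}\int_0^1\sqrt{1+\log N(u)}\,du.
$$

Our classes are continuous in separable parameters, so they are pointwise measurable.

**Lemma 1.** *Uniformly over all fits, with no bound on the slopes,*
$$\ell_n(\Theta)-\ell_n(\Theta_0)=-nK(\Theta)+O_p(\sqrt n).$$

*Proof.* Let $\alpha=\min(1,s/2)$ and $F=e^{\alpha H}/\alpha$. Since $f_\theta/f_{\theta'}\le e^H$, the functions $\log(p_\Theta/p_0)$ have the square-integrable envelope $F\ge H$. Changing first the experts and then the gates, and using $\log(1+x)\le x^\alpha/\alpha$, gives

$$
|\log p_\Theta-\log p_{\Theta'}|
\le H\max_gd(\theta_g,\theta'_g)+\log(1+e^H\|\pi-\pi'\|_1)
\le F\big\{\max_gd(\theta_g,\theta'_g)+\|\pi-\pi'\|_1^\alpha\big\}.
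$$

Apply (F1) and Jensen's inequality under the probability measure proportional to $F^2\,dQ$. This gives $\log N(u)\le C\log(2/u)+G\log N(u/2,\mathcal T)$. Now use (F2). ∎

Put $a_g=-L^{-1}\log\omega_g\in[0,\infty]$, so that $\log(1+\omega_g/\epsilon)=L(1-a_g)_++O(1)$. Define

$$
J(\Theta)=\frac{K(\Theta)}\Lambda+\sum_g(1-a_g)_+.
$$

Lemma 1 and (A4) give $\{\ell_n(\Theta_0)-Q_n(\Theta)\}/(n\Lambda)=J(\Theta)+o_p(1)$ uniformly. All near-maximizers therefore satisfy $J\le\inf J+o_p(1)$, the infimum being over admissible fits. It suffices to prove Theorems 2 and 3 for deterministic *minimizing sequences*, meaning admissible fits with $J\le\inf J+o(1)$. The conclusions then hold uniformly over near-maximizers.

Let $\Theta_{0n}$ be the truth with each expert replaced by a nearest point $\theta^0_{gn}$ of $\mathcal T_n$. Then $r=\log(p_{\Theta_{0n}}/p_0)$ satisfies $|r|\le Cn^{-1/4}H$. Uniformly in $z$,

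$$
K_z(\Theta_{0n})=\int p_0(e^r-1-r)\,d\nu=O(n^{-1/2})=o(\Lambda),
\qquad\text{so}\qquad\inf J\le G_0+o(1).\tag{2}
$$

### A.2 Geometry of softmax gates

The following is a form of the degree-one Remez inequality of Brudnyi and Ganzburg (1973).

**Lemma 2.** *If an affine function $u$ satisfies $|u|\le a$ on a fraction $\varphi>0$ of a convex body $P\subset\mathbb R^q$, then $|u|\le3qa/\varphi$ on $P$.*

*Proof.* We may assume that the oscillation $w$ of $u$ on $P$ is positive. The body contains the two cones joining any level section to a maximizer and a minimizer of $u$. Comparing their total volume with $|P|$ shows that, under the uniform law on $P$, $u$ has density at most $q/w$. Thus $\varphi\le2aq/w$, and $|u|\le a+w\le3qa/\varphi$. ∎

By dominated convergence, $K_z$ is a continuous function of $(z,\pi(z),\theta_1,\ldots,\theta_G)$ on a compact set. In particular, it is bounded. By (A3) and compactness, there is $\tau\in(0,1)$ such that

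$$
K_z\le\tau\quad\Longrightarrow\quad\pi_g(z)\ge\tau\ \text{ for at least $G_0$ indices }g.\tag{3}
$$

Say that a set $\mathcal A$ of $G_0$ components *serves* a convex body $P\subset\mathcal Z$ if $\min_{g\in\mathcal A}\pi_g\ge\tau$ on a fraction at least $2^{-G}$ of $P$. Either $K_z>\tau$ on half of $P$, or (3) applies on half of $P$. Since $\binom G{G_0}\le2^{G-1}$,

$$
\text{either}\quad K\ge c|P|\quad\text{or some set serves }P.\tag{4}
$$

If $\mathcal A$ serves $P$, Lemma 2 gives

$$
|u_g-u_h|\le T:=3q2^G\log(1/\tau)\quad\text{on all of }P,\qquad g,h\in\mathcal A.\tag{5}
$$

The next lemma is the source of the exponent $j$. We use the convention $0^0=1$.

**Lemma 3.** *There is $t_0$ such that, for each admissible fit and each $t\ge t_0$, there are an integer $0\le k\le(G-1)/G_0$ and a convex body $P$, with $0\in P\subset\mathcal Z$, having the following properties. At least $kG_0$ weights lie in $(0,e^{-t}]$,*

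$$
|P|\ge c\,\min(1,t/B)^{\min\{q,(k-1)_+\}}\ge c\,\min(1,t/B)^j,
$$

*and either (a) $K\ge c|P|$, or (b) $P$ is served by a set containing a component of weight greater than $e^{-t}$.*

*Proof.* Choose $t_0$ with $Ge^{T-t_0/2}<\tau$, and let $P_0=\mathcal Z$. Stop at $P_k$ if (a) or (b) holds for it. Otherwise, by (4), some set $\mathcal A_{k+1}$ serves $P_k$ and has all its weights in $(0,e^{-t}]$. Let $\zeta_{k+1}$ be the slope of one of its members, and put

$$
P_{k+1}=P_k\cap\{z:\zeta_{k+1}^{\mathrm T}z\le t/2\}.
$$

By (1) and (5), every $h\in\mathcal A_{k+1}$ has $\pi_h\le Ge^{T-t/2}<\tau$ on $P_{k+1}$. It therefore belongs to no later serving set. The sets $\mathcal A_i$ are thus disjoint. They omit component 1, because $\omega_1\ge1/G>e^{-t}$. The process must stop with $kG_0\le G-1$, and we take $P=P_k$.

It remains to bound the volume. The case $k=0$ is immediate. Let $\mathcal Z$ contain the Euclidean ball of radius $2r_0$ about $0$, and put $r=\min\{r_0,t/(2\sqrt qB)\}$. Then $P$ contains the ball of radius $r$, which settles the case $k>q$.

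If $1\le k\le q$, choose a subspace $U$ of dimension $q-k+1$ orthogonal to $\zeta_1,\ldots,\zeta_{k-1}$. Then $P$ contains

$$
\{x+y:\ x\in U,\ \|x\|_2\le r_0,\ \zeta_k^{\mathrm T}x\le0,\ \ y\in U^\perp,\ \|y\|_2\le r\},
$$

which has volume at least $cr^{k-1}$. ∎

**Lemma 4.** *Consider a sequence of fits and convex bodies $P$ with $0\in P\subset\mathcal Z$. If $K=o(|P|)$, $\omega_{G_0+1}\to0$ and $\{1,\ldots,G_0\}$ serves $P$, then $\omega\to\omega^0$.*

*Proof.* Let $S\subset P$ be the set where $\pi_1,\ldots,\pi_{G_0}\ge\tau$. For an active $h>G_0$, the gap $\Delta=u_1(0)-u_h(0)$ tends to infinity. By Lemma 2, $|u_1-u_h|\le\sqrt\Delta$ on a fraction at most $3q/\sqrt\Delta$ of $P$. On $S$ we have $u_h-u_1\le\log(1/\tau)$. Hence, after removing volume $o(|P|)$ from $S$, all $\pi_h$ with $h>G_0$ tend to zero uniformly. By Markov's inequality we may arrange the same for $K_z$.

By compactness and (A3), at each remaining point $(\pi_g(z))_{g\le G_0}$ is within a uniform $o(1)$ of a permutation of $(\pi^0_g(z))_{g\le G_0}$. One permutation $\varsigma$ applies on a fixed positive fraction of $P$. The true gates are bounded away from zero, so on that fraction

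$$
(u_g-u_h)-(u^0_{\varsigma(g)}-u^0_{\varsigma(h)})=o(1),\qquad g,h\le G_0.
$$

Lemma 2 extends this relation to $z=0$. Both weight vectors are ordered, so $\omega\to\omega^0$. ∎

### A.3 Proof of Theorem 2

*Part (i).* Take a minimizing sequence and apply Lemma 3 with $t=L/(4G_0)$. If $j=0$, then $|P|/\Lambda\to\infty$. If $j\ge1$, then $|P|/\Lambda\ge c(4G_0c_1)^{-j}$ for large $n$. For small $c_1$, alternative (a) would give $K/\Lambda\ge G_0+1$, contradicting (2).

Thus (b) holds for a set $\mathcal A$. By (5) at $z=0$, its members have $a_g\le1/(4G_0)+o(1)$, so they contribute at least $G_0-1/4-o(1)$ to $J$. By (2), every other component has $a_h\ge3/4-o(1)$. Therefore $\mathcal A=\{1,\ldots,G_0\}$.

Now (5) gives $\omega_{G_0}\ge e^{-T}/G$, so $\mathcal A$ contributes $G_0-o(1)$ to $J$. A second use of (2) gives $a_{G_0+1}\ge1-o(1)$ and $K=o(\Lambda)=o(|P|)$. Lemma 4 completes the proof of (i).

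*A fit that hides the truth.* Let $B<\infty$ and $B'=B-B_0>0$. Take a finite set $V\subset[-1,1]^q$ and a mixture $\sum_{l\le m}w_lf_{\vartheta_l}$ of experts in $\mathcal T_n$, with $m+G_0\,\#V\le G$. Use the following components:

- for each $l\le m$, weight $(1-\epsilon\,\#V)w_l$, slope $0$ and expert $\vartheta_l$;
- for each $v\in V$ and $g\le G_0$, weight $\epsilon\omega_g^0$, slope $\eta_g^0+B'v$ and expert $\theta_{gn}^0$.

For large $n$ this fit is admissible, and $\sum_g(1-a_g)_+\le m$. The shifted copies combine as in Zhang and Zhang (2026). With $h_V(z)=\max_{v\in V}v^{\mathrm T}z$,

$$
p_\Theta=\chi\sum_lw_lf_{\vartheta_l}+(1-\chi)p_{\Theta_{0n}},\qquad
\frac{\chi(z)}{1-\chi(z)}
=\frac{1-\epsilon\,\#V}{\epsilon\sum_ge^{u_g^0(z)}\sum_ve^{B'v^{\mathrm T}z}}
\asymp e^{L-B'h_V(z)}.\tag{6}
$$

Since $K_z$ is bounded and $K_z\le K_z(\Theta_{0n})-\log(1-\chi)$,

$$
K_z\le o(\Lambda)+C\min\{1,e^{L-B'h_V(z)}\}.\tag{7}
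$$

*Part (ii).* Use this fit with slope bound $c_2B_n^*$, $m=1$ and $V=\{e_1,\ldots,e_j,-\sum_{i\le j}e_i\}$, where the $e_i$ are coordinate vectors. It needs $(j+1)G_0+1\le G$ components. Since $h_V(z)\ge j^{-1}\max_{i\le j}|z_i|$, we have $\mathbb P\{h_V(Z)\le x\}\le Cx^j$. By (7),

$$
K\le o(\Lambda)+C\int_0^\infty e^{-x}\Big(\frac{L+x}{B'}\Big)^jdx\le\{Cc_2^{-j}+o(1)\}\Lambda.
$$

For large $c_2$ this gives $\inf J\le5/4+o(1)$. Because $a_1\to0$, every minimizing sequence has $a_2\ge3/4-o(1)$ and $K\to0$. Hence $\omega_1\to1$, and eventually $\widetilde G=1$.

Apply Lemma 3 to this sequence with $t=L/4$. Since $G_0\ge2$, alternative (b) and (5) would give $a_2\le1/4+o(1)$. So (a) holds, which forces $|P|\to0$ and hence $k\ge2$. Counting component 1 as well, $\widehat G\ge2G_0+1$.

Finally, Lemma 2 shows that outside a set of volume $o(1)$ we have $|u_1-u_g|>\sqrt L$ for every active $g\ge2$. Outside another such set, $K_z\le\tau$. At each remaining point, (3) provides some $g\ge2$ with $\pi_g\ge\tau$. Then $u_1-u_g\le\log(1/\tau)$, so $u_1-u_g<-\sqrt L$ and $\pi_1\le e^{-\sqrt L}$. Thus $\int\pi_1p_Z\to0$. ∎

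### A.4 Proof of Theorem 3

Let $X$ be uniform on the unit $\ell_1$ ball, whose volume is $2^q/q!$. Note that $(L/B)^q/\Lambda\to b^{-q}$.

*Upper bound.* For $m<G_0$, use the preceding construction with $V=\{-1,1\}^q$, so that $h_V(z)=\|z\|_1$. Let the central mixture converge to one attaining $\kappa_m$. At $z=Lx/B'$ with $\|x\|_1<1$, (6) gives $\chi\to1$, and so $K_z\to\kappa_m$. By (7), the region $\|z\|_1>L/B'$ contributes $o(\Lambda)+O(L^{q-1}/B^q)=o(\Lambda)$ to $K$. Bounded convergence gives $\limsup J\le\Phi_b(m)$ for this fit. Together with (2),

$$
\inf J\le\min_m\Phi_b(m)+o(1).\tag{8}
$$

*Lower bound.* Any subsequence of a minimizing sequence has a further subsequence along which $a_g\to a_g^*\in[0,\infty]$ and $\eta_g/B\to v_g\in[-1,1]^q$. Put $m(x)=\#\{g:v_g^{\mathrm T}x\ge a_g^*\}$, which always counts $g=1$. By (1), each uncounted component has $\pi_g(Lx/B)\to0$. Hence $\liminf K_{Lx/B}\ge\kappa_{m(x)}$. Fatou's lemma gives

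$$
\liminf J\ge\mathbb E\,\Phi_b\{m(X)\}+\sum_g\big\{(1-a_g^*)_+-\mathbb P(v_g^{\mathrm T}X\ge a_g^*)\big\}.\tag{9}
$$

A summand is zero if $(a_g^*,v_g)=(0,0)$. Otherwise it is at least $(1-a_g^*)_+/2$. This is clear if $v_g=0$. If $v_g\ne0$, it holds because $v_g^{\mathrm T}X$ has an even log-concave density supported in $[-1,1]$, which is nonincreasing on $[0,1]$.

Comparing (8) and (9), each component has either $(a_g^*,v_g)=(0,0)$ or $a_g^*\ge1$. The number of components of the first kind equals $m(X)$ almost surely, so it minimizes $\Phi_b$. It also equals $\widetilde G$ eventually. This proves the first assertion.

If $b>b_c$, every minimizer of $\Phi_b$ is smaller than $G_0$. If $b<b_c$, the only minimizer is $G_0$. Then $\sum_g(1-a_g)_+\to G_0$, and (2) gives $K=o(\Lambda)$. The body $P=\{\|z\|_1\le L/(2B)\}$ has volume of order $\Lambda$, so by (4) some set serves it. By (1), this set is $\{1,\ldots,G_0\}$. Lemma 4 gives $\omega\to\omega^0$. ∎

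### A.5 Proof of Theorem 1

*Preliminary bounds.* For $B\ge1$,

$$
cB^{-q/2}e^{RB}\le M(B)\le e^{RB},\qquad
\mathbb Ee^{B\|Z\|_1}\le CB^{-1/2}M(B).\tag{10}
$$

For the lower bound, integrate over the copy of $\mathcal Z$ shrunk by the factor $1/B$ toward a point with $\|z\|_1=R$. For the last bound, fix a sign vector $\sigma$, let $z_\sigma$ maximize $\sigma^{\mathrm T}z$ on $\mathcal Z$, and put $I(B)=\int_{\mathcal Z}e^{B\sigma^{\mathrm T}(z-z_\sigma)}dz$. Then $I(B)\le C/B$. Shrinking by one half toward $z_\sigma$ gives $I(B)\le2^qI(2B)$. Thus $I(B)^2\le CI(2B)/B$, and summing over $\sigma$ proves the bound.

Let $\psi$ be obtained from a fit $\Theta$ by keeping a set $\mathcal A$ of active components and renormalizing. With $\beta=\sum_{h\notin\mathcal A}\pi_h$, we have $p_\Theta=(1-\beta)p_\psi+\sum_{h\notin\mathcal A}\pi_hf_{\theta_h}$. Since $\log x\le x-1$,

$$
\ell_n(\Theta)-\ell_n(\psi)\le\sum_i\sum_{h\notin\mathcal A}\pi_h(Z_i)\Big\{\frac{f_{\theta_h}}{p_\psi}(Y_i\mid Z_i)-1\Big\}.\tag{11}
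$$

We describe $G_0$-component fits $\psi$ near the truth $\psi_0$ by their weights, slope differences and local expert coordinates, after aligning labels. Write $\delta=\|\psi-\psi_0\|$. For small $\delta$, $|\log(p_\psi/p_0)|\le C\delta H$.

**Sufficiency.** Suppose $M(B)=o(A_n)$. By (10), $B=O(\log n)$ and $\epsilon e^{RB}\le C(\log n)^{q/2}$. Maximizers exist by compactness. Let $\Theta$ be one; all bounds below are uniform over this choice. Take $\mathcal A=\{1,\ldots,G_0\}$, $\mu=\sum_{h>G_0}\omega_h$ and $x=\mu/\epsilon$. By Theorem 2(i), $x\le n^{o_p(1)}$ and the retained weights are bounded away from zero. Deletion therefore lowers the penalty by at least

$$
n\lambda\{\log(1+x)-C\mu\}.\tag{12}
$$

*Step 1: the retained components are consistent.* Fix $\rho\in(0,1)$, and let $\mathcal Z_\rho=\{z\in\mathcal Z:\|z\|_1\le(1-\rho)R\}$. By (1), for large $n$,

$$
\beta\le Gx\epsilon^\rho(\epsilon e^{RB})^{1-\rho}\le xn^{-\rho/3}\quad\text{on }\mathcal Z_\rho.
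$$

Since $\rho$ is arbitrary, $\beta\to0$ in measure. Also $K\to0$, so by (4) some set serves $\mathcal Z$, and it must be $\mathcal A$. By (5), $\psi$ lies in a fixed compact set. Let $D$ be the $L^1$ distance between the joint densities $p_Zp_\Theta$ and $p_Zp_0$. Pinsker's inequality gives $D\to0$, and identifiability then gives $\delta\to0$, in probability.

Choose $\rho$ so small that the Fisher information restricted to $\mathcal Z_\rho$ is nonsingular. The $L^1$ distance between $p_Zp_\psi$ and $p_Zp_0$ over this region is then at least $c\delta$ for small $\delta$, by Fatou's lemma applied to difference quotients. Consequently,

$$
\delta\le C(D+xn^{-\rho/3}).\tag{13}
$$

*Step 2: a preliminary rate.* We use a bracketing argument of the type in Wong and Shen (1995). As $B=O(\log n)$, admissible densities are Lipschitz in their parameters with constant $n^{O(1)}H\bar f$. So there is a family of $N=n^{O(1)}$ functions $\bar p$ such that each $p_\Theta$ lies below one of them, with $\iint(\bar p-p_\Theta)p_Z\le n^{-2}$. For that function, $\iint\sqrt{\bar pp_0}\,p_Z\le1-D^2/8+1/n$.

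By Markov's inequality, with probability at least $1-1/n$, each product $\prod_i\sqrt{\bar p/p_0}\,(Y_i\mid Z_i)$ is at most $nN$ times its mean. On this event,

$$
\ell_n(\Theta)-\ell_n(\Theta_0)\le-nD^2/4+C\log n.
$$

The penalties of $\psi$ and $\psi_0$ differ by at most $Cn\lambda\delta$. Combining $Q_n(\Theta)\ge Q_n(\Theta_0)$ with (12) and (13) gives

$$
nD^2/4+n\lambda\log(1+x)\le C\log n+Cn\lambda(D+xn^{-\rho/3}).
$$

The term containing $xn^{-\rho/3}$ can be absorbed on the left, because $\log(1+x)\ge x/(1+x)$ and $x\le n^{o_p(1)}$. Also $Cn\lambda D\le nD^2/8+o(1)$. It follows that

$$
x=O_p(n^{-1/2}\log^2n),\qquad\delta=O_p\big(\sqrt{\log n/n}\big).\tag{14}
$$

*Step 3: deletion improves the criterion.* Suppose $\mu>0$. By (1), $\pi_h/\mu\le Ge^{B\|z\|_1}$ for $h>G_0$. For $\delta\le\delta_0$, the function $f_\theta/p_\psi-1$ and its Lipschitz constant in $(\theta,\psi)$ are bounded by

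$$
F=CHe^{C\delta_0H}\sup_\theta f_\theta/p_0.
$$

For small $\delta_0$, (A2), (A5) and Hölder's inequality give $\mathbb E(F^2\mid Z)\le C$. Consider the class of products $(\pi_h/\mu)(f_\theta/p_\psi-1)$. It has an envelope of $L^2$ norm at most $CM(B)$. By (F1), its covering numbers are polynomial, uniformly in $n$. By (F2), the centered part of the right side of (11) is $\mu\,O_p\{\sqrt nM(B)\}$.

For the mean part, note that

$$
|\mathbb E(f_\theta/p_\psi-1\mid Z)|=\Big|\int f_\theta(p_0/p_\psi-1)\,d\nu\Big|\le C\delta.
$$

By (10) and (14), the mean part is $\mu\,O_p\{\sqrt nM(B)\sqrt{\log n/B}\}$.

We have $M(B)\sqrt{\log n/B}=o(A_n)$. If $B\ge\log n/(4R)$, this follows from the hypothesis. Otherwise it follows from $M(B)\le n^{1/4}$ and $A_n/\sqrt n\to\infty$. Deletion thus loses at most $\mu\,o_p(\sqrt nA_n)=x\,o_p(n\lambda)$ in log-likelihood. By (12) and (14), it saves at least $n\lambda x/2$ in penalty. This contradicts maximality, so $\mu=0$ with probability tending to one.

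**Necessity.** Suppose $M(B)\ge aA_n$ along a subsequence, for a fixed $a>0$. Choose $b=b_n\le B-B_0$ with $M(b+B_0)=aA_n$. Then $b\asymp\log n$ and $M(b)\ge e^{-RB_0}aA_n$. Choose a sign vector $\sigma$ with $\mathbb Ee^{2b\sigma^{\mathrm T}Z}\ge2^{-q}M(b)^2$.

Work on the event that some maximizer $\psi$ has at most $G_0$ active components. Since $K(\psi)\to0$, (4), (5) and identifiability show that it has exactly $G_0$ and that $\delta\to0$. Taylor expansion gives

$$
0\le Q_n(\psi)-Q_n(\psi_0)\le\{O_p(\sqrt n)+Cn\lambda\}\delta-cn\delta^2,
$$

so $\delta=O_p(n^{-1/2})$.

For $g\le G_0$, add a component with weight $\mu$, expert $\theta_g$ and slope $\eta_g+b\sigma$, and multiply the other weights by $1-\mu$. This fit is admissible for small $\mu$, because eventually $\|\eta_g\|_\infty\le B_0$. Let

$$
\xi_{ig}(\psi)=\pi_g(Z_i)\Big\{\frac{f_{\theta_g}}{p_\psi}(Y_i\mid Z_i)-1\Big\},
$$

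the posterior minus the prior probability of subgroup $g$. At $\mu=0$, the derivative of the log-likelihood is $\omega_g^{-1}\sum_ie^{b\sigma^{\mathrm T}Z_i}\xi_{ig}(\psi)$. The derivative of the penalty is at most $n\lambda/\epsilon$. Maximality therefore requires

$$
\sum_ie^{b\sigma^{\mathrm T}Z_i}\xi_{ig}(\psi)\le\sqrt nA_n,\qquad g\le G_0.
$$

We have $|\xi_{ig}(\psi)-\xi_{ig}(\psi_0)|\le C\delta H(Y_i)$. By (10), replacing $\psi$ by $\psi_0$ changes the sum by $O_p\{\sqrt n\,b^{-1/2}M(b)\}$. Hence

$$
W_g:=\frac1{\sqrt nM(b)}\sum_ie^{b\sigma^{\mathrm T}Z_i}\xi_{ig}(\psi_0)\le\frac{e^{RB_0}}a+o_p(1).
$$

Since $\sum_gW_g=0$, our event forces $|W_1|\le C/a+o_p(1)$.

The variables $\xi_{i1}(\psi_0)$ are bounded by one and have conditional mean zero given $Z_i$. Their conditional variance is continuous in $z$ and is positive by (A3). So $\operatorname{Var}(W_1)\in[c,1]$. By (10), each summand of $W_1$ is $O(b^{q/2}/\sqrt n)=o(1)$. Lindeberg's theorem now gives, along the subsequence,

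$$
\limsup\mathbb P(\text{some maximizer has }\widehat G\le G_0)\le\mathbb P\{|\mathcal N(0,1)|\le C/a\}<1,
$$

with $C$ independent of $a$. This proves necessity. Letting $a\to\infty$ proves the last assertion of the theorem. ∎

### A.6 Proof of Theorem 4

By (A2), $f_\theta/p_\psi\le e^H$ and $\max_ie^{H(Y_i)}=O_p(n^{1/s})$. Thus (11) gives, uniformly over fits,

$$
\ell_n(\Theta)-\ell_n(\psi)\le O_p(n^{1+1/s})\sum_{h\notin\mathcal A}\overline\pi_h.\tag{15}
$$

*Part (i).* Here $B=O(\log n)$, so maximizers exist and Theorem 2(i) applies. Define $\mathcal A$, $\mu$ and $x\le n^{o_p(1)}$ as for (12). By (1) and (15), deletion loses at most $x\,O_p(n^{1+1/s-\gamma})$. By (12), it saves at least $xn^{1/2-o_p(1)}$. Since $1+1/s-\gamma<1/2$, every maximizer has $x=0$ with probability tending to one.

*Part (ii).* Consider all fits with $\overline Q_n(\Theta)\ge\overline Q_n(\Theta_{0n})$. Lemma 1 and (2) give, uniformly over these fits,

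$$
K/\Lambda+\sum_g(1+L^{-1}\log\overline\pi_g)_+\le G_0+o_p(1).
$$

In particular $K\to0$, so by (4) some set $\mathcal A$ serves $\mathcal Z$. By (F1) and (F2), its members have $\overline\pi_g\ge c$ with probability tending to one. The display then gives $x:=\epsilon^{-1}\sum_{h\notin\mathcal A}\overline\pi_h\le n^{o_p(1)}$.

Deletion raises each retained $\overline\pi_g$ by at most $\epsilon x$. It therefore saves at least $n\lambda\{\log(1+x)-C\epsilon x\}\ge xn^{1/2-o_p(1)}$ in penalty. By (15), it loses at most $x\,O_p(n^{1+1/s-\gamma})$ in log-likelihood. So deletion strictly improves every such fit with $x>0$.

By (5), the reduced fits, after relabeling and recentering their slopes, lie in a compact set of admissible $G_0$-component fits. The supremum is therefore attained, and only by fits with $\widehat G=G_0$. Lemma 4 with $P=\mathcal Z$ gives consistency of the weights. ∎

## References

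Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 345–356.

Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. *Journal of the American Statistical Association* 103, 1674–1683.

Hai, D. T., Mai, T. N., Nguyen, T., Ho, N., Nguyen, B. T. and Drovandi, C. (2025). Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: Consistency without model sweeps. arXiv:2510.12744.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Huang, T., Peng, H. and Zhang, K. (2017). Model selection for Gaussian mixture models. *Statistica Sinica* 27, 147–169.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62, 49–66.

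Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society* 45, 377–384.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Annals of Statistics* 49, 3043–3069.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H., Nguyen, T. and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. arXiv:2305.03288.

Shazeer, N., Mirhoseini, A., Maziarz, K., Davis, A., Le, Q., Hinton, G. and Dean, J. (2017). Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. arXiv:1701.06538.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

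Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 339–362.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 209–214.

Zhang, P., Li, Y. and Jiang, J. (2026). Unifying data-adaptive longitudinal treatment-effect subgroup discovery and pretreatment membership prediction. arXiv preprint, October 2026.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.
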